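\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\T}{^{\intercal}}

\begin{document}
\title{Sharp Bounds for Sequential Sensing with Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much Info-Greedy Sensing loses when a Gaussian signal with rank-$s$ covariance $\Sigma$ is measured using another covariance $\hS$. Song, Xie and Pokutta bounded the posterior entropy when $\|\Sigma-\hS\|$ is exponentially small in the number of measurements. We remove this hypothesis and find the exact worst-case entropy gap at every step, for mismatch of any size. We then show that at equal power the final loss is of second order. It is at most the Kullback--Leibler divergence between the two models, in either direction, and the constant is optimal. With $L$ training samples, the worst-case expected loss, adjusted for power, is $(1+o(1))\,s(s+1)/(4L)$ as $L/s\to\infty$, and no adaptive scheme has a smaller leading constant.
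\end{abstract}

\section{Introduction}

A compressive sensing system that knows the distribution of its input can spend its power where the input is most uncertain \cite{JXC,Carson}. Info-Greedy Sensing, due to Braun, Pokutta and Xie \cite{BPX}, does this one measurement at a time. For a Gaussian signal it measures along the leading eigenvector of the posterior covariance, until no eigenvalue exceeds a threshold $\tau$. The covariance is usually estimated, so both the directions and the powers are in error.

Song, Xie and Pokutta \cite{SXP} studied the effect of this error. Their main theorem bounds the posterior entropy in a run of $K$ measurements, provided that $\|\Sigma-\hS\|\le\zeta\tau/4^{K+1}$ for some $\zeta\in(0,1)$. Their bound on the additional power requires $\|\Sigma-\hS\|\le\tau/4^{s+1}$. The extended version \cite{SXP2} keeps both hypotheses (see also \cite{SXP3}), and we know of no stronger guarantee for this algorithm under general mismatch.

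Other related work falls into three groups. (1) The Kalman covariance update is monotone and concave (see \cite{MT}), and it is non-expansive in a Riemannian metric on positive definite matrices \cite{Bougerol}. That metric does not cover low-rank matrices with different ranges. (2) Lagrange duality bounds the loss of inexact water-filling \cite{YC,GH}. We borrow this device. Relative entropy is also known to measure the cost of a wrong prior in estimation \cite{Verdu}. (3) For designs learned from $L$ samples, You \cite{You} obtains regret of order $1/L$ under smoothness and second-order conditions. Cheng, Chen and Song \cite{CCS} find the local minimax constant for the different problem of adaptive beamforming.

In this paper we give sharp bounds that need no eigengap and no alignment of the eigenvectors of $\Sigma$ and $\hS$. The results are: (1) the exact worst-case entropy gap, for every step and every size of mismatch; (2) a contraction property, by which a greedy measurement never enlarges any eigenvalue of the mismatch; (3) second-order bounds with optimal constants, against all schemes that know $\Sigma$ and use no more power; (4) the exact worst-case additional power needed to reach the threshold when the mismatch is at most $\tau/2$; and (5) the minimax loss with $L$ training samples, including its leading constant.

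We write $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, $\nu_i(X)$ for the $i$th largest eigenvalue, $\preceq$ for the semidefinite order, and $t^+=\max\{t,0\}$. Scalar functions act on symmetric matrices through their eigenvalues. The Kullback--Leibler divergence of $\mathcal N(0,X)$ from $\mathcal N(0,Y)$ is
\[
\DD(X\|Y)=\tfrac12\left[\tr(Y^{-1}X-I)-\ln\det(Y^{-1}X)\right].
\]
It is computed on the common range of $X$ and $Y$, and is infinite if the ranges differ.

\section{Problem setup}

The signal is $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where $\Sigma$ has rank $s\ge1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. A sensing scheme makes finitely many measurements
\[
y_k=a_k\T x+w_k,\qquad w_k\sim\mathcal N(0,\sigma^2)\ \text{independent}.
\]
It may choose $a_k$, and decide when to stop, using earlier outcomes and any data independent of $x$ and the noise. Call $A=\sigma^{-2}\sum_k a_ka_k\T$ its \emph{design}. By Bayes' rule the true posterior is Gaussian with covariance
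\[
\Phi_A(\Sigma)=\Sigma-\Sigma A^{1/2}(I+A^{1/2}\Sigma A^{1/2})^{-1}A^{1/2}\Sigma=\Sigma(I+A\Sigma)^{-1}.
\]
This matrix has the same range as $\Sigma$. As in the proof of \cite[Theorem 1]{SXP}, entropy means differential entropy on that range. With $\HH_0$ the prior entropy, the posterior entropy and the total power are
\[
\HH(A)=\frac12\sum_{i=1}^s\ln\big(2\pi e\,\nu_i(\Phi_A(\Sigma))\big)=\HH_0-\frac12\ln\det(I+A\Sigma),
\qquad P(A)=\sigma^2\tr A.
\]

Fix a precision $\varepsilon$ and a confidence level $p$. Put $\tau=\varepsilon^2/\chi_n^2(p)$, where $\chi^2_n(p)$ is the $p$-quantile of the chi-squared law with $n$ degrees of freedom. Let $\hS\succeq0$ have eigenpairs $(\hl_j,\hat u_j)$ in decreasing order, and let $K$ be the number of $\hl_j$ above $\tau$. Info-Greedy Sensing started from $\hS$ uses
\[
a_j=\sqrt{\beta_j}\,\hat u_j,\qquad \beta_j=\sigma^2(1/\tau-1/\hl_j),\qquad j\le K,
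\]
and returns the posterior mean $\hat x$ under the prior $\mathcal N(0,\hS)$. Set $\beta_j=0$ for $j>K$. For $k\le n$, let $A_k$ be the design after $k$ steps, and put
\[
\Sigma_k=\Phi_{A_k}(\Sigma),\qquad \hS_k=\Phi_{A_k}(\hS),\qquad \HH_k=\HH(A_k).
\]
Then $\hS_K=\min(\hS,\tau)$. We write $\HH$ and $P$ for the final entropy and power. The label ``ideal'' marks the same quantities for the run started from $\Sigma$.

A scheme can lower its entropy simply by spending more power. We therefore also combine the two gaps studied in \cite{SXP} into the \emph{regret}
\begin{equation}\label{regret}
\RR(A)=\big(\HH(A)-\HH^{\rm ideal}\big)+\frac{\tau}{2\sigma^2}\big(P(A)-P^{\rm ideal}\big),\qquad \RR=\RR(A_K).
\end{equation}
The weight $\tau/(2\sigma^2)$ is the water-filling multiplier, and $\RR(A)\ge0$ for all $A\succeq0$ (Lemma \ref{opt}). Consequently
\begin{equation}\label{equal}
\HH-\HH(A)\le\RR\qquad\text{whenever }P(A)\le P.
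\end{equation}
Thus $\RR$ bounds the entropy lost against every scheme that uses no more power, even an adaptive one that knows $\Sigma$.

\section{Performance bounds}

Let $E_k=\Sigma_k-\hS_k$, $E=E_0=\Sigma-\hS$ and $\delta=\|E\|$. All proofs are in Appendix \ref{proofs}.

\subsection{Deterministic error}

The first theorem places no condition on the mismatch. Define
\[
g(t)=\begin{cases}\dfrac{1+\sqrt{1+2t}}{3-\sqrt{1+2t}},&0\le t\le 3/2,\\[2mm] 2t,&t\ge3/2.\end{cases}
\]

\begin{theorem}\label{entropy}
For all $\Sigma,\hS\succeq0$ and $1\le k\le n$,
\begin{align}
\HH_k&\le\HH_0-\frac12\sum_{j=1}^k\ln\Big(1+\frac{\beta_j(\hl_j-\delta)^+}{\sigma^2}\Big),\label{gain}\\
\HH_k-\HH_k^{\rm ideal}&\le\frac k2\ln g(\delta/\tau),\label{step}\\
\HH-\HH^{\rm ideal}&\le\frac12\sum_{i:\lambda_i>\tau}\ln\Big(1+\frac{\nu_i(E)^+}{\tau}\Big)\le\frac s2\ln\Big(1+\frac\delta\tau\Big).\label{final}
\end{align}
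For every $\delta>0$ and $n\ge2k$, the right side of \eqref{step} is the supremum of the left side over pairs with mismatch $\delta$. For every $\delta>0$ and $s\le n$, some pair gives equality throughout \eqref{final}.
\end{theorem}

\begin{remark}
Theorem 1 of \cite{SXP} states that if $\delta\le\zeta\tau/4^{K+1}$, then for $k\le K$,
\begin{equation}\label{old}
\HH_k\le\frac s2\Big\{\ln(2\pi e\tr\Sigma)+\sum_{j\le k}\ln f_j\Big\},\qquad
f_j=1-\frac{1-\zeta}{s}\,\frac{z_j}{1+z_j},\quad z_j=\frac{\beta_j\hl_j}{\sigma^2}.
\end{equation}
Concavity gives $\ln(1+(1-\zeta)z_j)\ge(1-\zeta)\ln(1+z_j)\ge-s\ln f_j$, and also $\HH_0\le\frac s2\ln(2\pi e\tr\Sigma/s)$. Hence \eqref{gain} implies \eqref{old} as soon as $\delta\le\zeta\tau$, with $\frac s2\ln s$ to spare. For $s\ge4$ and $k\le s$ we have $\prod_{j\le k}f_j\ge(1-1/s)^s\ge1/s$, so the right side of \eqref{old} is at least the prior entropy. This is why we compare with the ideal run.
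\end{remark}

The factor $4^K$ in \cite{SXP} comes from the estimate $\|E_k\|\le4\|E_{k-1}\|$, proved there for small mismatch. In fact the mismatch never grows.

\begin{theorem}\label{contract}
For all $\Sigma,\hS\succeq0$ and all $i,k\ge1$, the eigenvalue $\nu_i(E_k)$ lies between $0$ and $\nu_i(E_{k-1})$. In particular, every unitarily invariant norm of $E_k$ is non-increasing in $k$. This remains true for arbitrary powers, provided that each $a_k$ is a leading eigenvector of $\hS_{k-1}$.
\end{theorem}

\begin{remark}
The greedy choice matters. Take $\Sigma=vv\T$ with $v=(\eta,1)\T$, and $\hS=\diag(\eta^2,1)$, where $0<\eta<1$. Then $\delta=\eta$. After one measurement along the smaller eigenvector of $\hS$, the mismatch has norm tending to $1$ as the power grows.
\end{remark}

The entropy gap and the power gap can each be of first order in $\delta$. Our main result shows that their first-order terms cancel in \eqref{regret}.

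\begin{theorem}\label{main}
For all $\Sigma,\hS\succeq0$,
\begin{equation}\label{three}
\RR\le\min\Big\{\DD(\Sigma\|\hS),\ \DD(\hS\|\Sigma),\ \frac{\|\Sigma-\hS\|_F^2}{4\tau^2}\Big\},
\end{equation}
and for every $\rho>0$,
\begin{equation}\label{ridge}
\RR\le(1+\rho)^2\,\DD(\Sigma+\rho\tau I\,\|\,\hS+\rho\tau I).
\end{equation}
If $\delta\le4\tau/5$, then, whatever the rank of $\hS$,
\begin{equation}\label{spectral}
\RR\le\frac{s\,\delta^2}{4\tau^2}.
\end{equation}
None of these bounds remains true when multiplied by a constant smaller than $1$, even for pairs with $P=P^{\rm ideal}$.
\end{theorem}

The family \eqref{ridge} runs from the first bound in \eqref{three}, as $\rho\to0$, to the third, as $\rho\to\infty$. It is finite when the ranges differ, and it discounts errors in directions of large variance.

To guarantee the precision $\varepsilon$ we inflate the assumed covariance, a classical device in Kalman filtering \cite{Nishimura}.

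\begin{theorem}\label{power}
Suppose $\delta\le\bar\delta\le\tau/2$, with $\bar\delta$ known. Started from $\hS+\bar\delta I$, Info-Greedy Sensing makes at most $s$ measurements. Its error $\hat x-x$ has covariance at most $\tau I$, so $\|\hat x-x\|\le\varepsilon$ with probability at least $p$. Its power is at most
\[
P^{\rm ideal}+\frac{2\bar\delta}{\tau+2\bar\delta}\cdot\frac{s\sigma^2}{\tau}.
\]
No rule has a smaller worst-case excess if it chooses $A$ from $(\hS,\bar\delta,s)$ and ensures $\Phi_A(\Sigma)\preceq\tau I$ for all rank-$s$ matrices $\Sigma$ within distance $\bar\delta$ of $\hS$.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{SXP} allows an excess of $(\frac{20}{51}s+\frac1{272}K^{\rm ideal})\sigma^2/\tau$ at $\bar\delta=\tau/4^{s+1}$. At that mismatch, Theorem \ref{power} gives less than $s4^{-s}\sigma^2/\tau$. It stays within the earlier allowance for all $\bar\delta\le0.32\tau$.
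\end{remark}

\subsection{Initialization with sample covariance matrix}

Let $\tilde x_1,\dots,\tilde x_L$ be independent training samples from $\mathcal N(0,\Sigma)$, and let $\hS=L^{-1}\sum_l\tilde x_l\tilde x_l\T$. Define the effective dimension $d=\sum_i\min\{\lambda_i/\tau,1\}\le s$.

\begin{theorem}\label{sample}
Info-Greedy Sensing started from $\hS$ satisfies
\begin{align}
\EE\RR&\le\frac{s(s+1)}{4L}\Big(1+\frac{3s}{L}\Big)&&\text{if }L\ge s,\label{rank}\\
\EE\RR&\le\frac{2d(d+2)}{L-d-2}&&\text{if }L>d+2.\label{eff}
\end{align}
Conversely, there is an absolute constant $C$ such that, for all $n\ge s$ and $L\ge s$, every sensing scheme trained on $L$ samples satisfies
\begin{equation}\label{lower}
\sup_{\operatorname{rank}\Sigma=s}\EE\RR(A)\ge\frac{s(s+1)}{4L}\cdot\frac1{1+C(s/L)^{1/3}}.
\end{equation}
The scheme may be adaptive and randomized, and it may know the range of $\Sigma$.
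\end{theorem}

\begin{remark}
The minimax regret is therefore of order $s^2/L$ for all $L\ge s$. It equals $(1+o(1))s(s+1)/(4L)$ as $L/s\to\infty$, uniformly in $n$, $s$ and $\tau$. In comparison, \cite[Corollary 1]{SXP} uses more than $16^{K+1}\sqrt n\,\|\Sigma\|\tr(\Sigma)/\tau^2$ samples to meet the hypothesis of \eqref{old}.
\end{remark}

\subsection{Initialization with covariance sketching}

The sketching estimator of \cite{SXP} rests on a recovery guarantee in the Frobenius norm \cite{CCG}, which can be inserted directly into \eqref{three}. Any estimate with $\|\hS-\Sigma\|_F\le2\tau\sqrt r$ has regret at most $r$ nats, however many measurements follow.

\section{Numerical example}

Take $\tau=1$, $\Sigma=1.1I_{10}\oplus I_{10}$ and $\hS=I_{10}\oplus1.1I_{10}$. Here $\delta=0.1$, whereas the hypothesis of \cite{SXP} needs $\delta<4^{-11}\approx2.4\times10^{-7}$. The mismatched and ideal runs use the same power and measure orthogonal subspaces. The entropy gap is $5\ln(1.21/1.2)\approx0.0415$. Both divergences in \eqref{three} equal $1/22\approx0.0455$, and \eqref{spectral} gives $0.05$.

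\section{Discussion}

Mismatch does not accumulate along a greedy run, and the sample covariance is an asymptotically minimax initialization. Two quantitative questions remain. First, we have not optimized the constant $4/5$ in Theorem \ref{main}. It cannot exceed $1$, because $\hS=\Sigma+\delta I$ with $\delta>\tau$ wastes power in all $n-s$ null directions. Second, when $L$ is proportional to $s$, Theorem \ref{sample} gives the minimax regret only up to a constant factor. Our arguments use the Gaussian posterior and do not cover Gaussian mixtures.

\appendix
\section{Backgrounds}

\begin{lemma}[Weyl, Courant--Fischer \cite{Bhatia}]\label{weyl}
For symmetric $n\times n$ matrices, $\nu_i(X+Y)\le\nu_i(X)+\nu_1(Y)$. Moreover, $\nu_i(X)\ge t$ if and only if $v\T Xv\ge t\|v\|^2$ on some subspace of dimension $i$. Likewise, $\nu_i(X)\le t$ if and only if $v\T Xv\le t\|v\|^2$ on some subspace of dimension $n-i+1$.
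\end{lemma}

\begin{lemma}[Rellich \cite{Kato}]\label{rellich}
For symmetric $X,Y$, the eigenvalues of $X+tY$ (not necessarily ordered) and an orthonormal basis of eigenvectors can be chosen real-analytic in $t\in\mathbb R$.
\end{lemma}

\begin{lemma}[\cite{Muirhead,Vershynin}]\label{gauss}
Let $G$ be an $L\times s$ standard Gaussian matrix with $L\ge s$. Then $\EE\|G\|\le\sqrt L+\sqrt s$. The determinant of $G\T G$ is distributed as a product of independent chi-squared variables with $L,L-1,\dots,L-s+1$ degrees of freedom.
\end{lemma}

We also use two standard facts about a chi-squared variable $V$ with $m$ degrees of freedom. First, $\EE V^{-1}=1/(m-2)$ for $m>2$. Second,
\begin{equation}\label{digamma}
\EE\ln V=\ln2+\psi(m/2)\ge\ln m-\frac1m-\frac1{3m^2},
\end{equation}
by the digamma bound $\psi(t)\ge\ln t-1/(2t)-1/(12t^2)$.

\section{Proofs}\label{proofs}

Replacing $(\Sigma,\hS,A)$ by $(\Sigma/\tau,\hS/\tau,\tau A)$ preserves entropy differences and regret, so we take $\tau=1$. Put
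\[
\alpha(\mu)=1-\frac1{\max\{\mu,1\}}.
\]
A run started from $\Gamma$ ends with the design $\alpha(\Gamma)$, and $\Phi_{\alpha(\Gamma)}(\Gamma)=\min(\Gamma,1)$.

\begin{lemma}\label{opt}
The function $2\RR(A)$ is convex on $A\succeq0$, has gradient $I-\Phi_A(\Sigma)$, and is nonnegative.
\end{lemma}
\begin{proof}
Up to a constant, $2\RR(A)=\tr A-\ln\det(I+\Sigma^{1/2}A\Sigma^{1/2})$. This gives convexity and the gradient. At $A_*=\alpha(\Sigma)$ the value is $0$ and the gradient is $N=I-\min(\Sigma,1)\succeq0$, with $NA_*=0$. Hence $2\RR(A)\ge\tr[N(A-A_*)]\ge0$.
\end{proof}

The next lemma is the main tool. Its statement about positive eigenvalues reflects the classical concavity of $\Phi_A$. The statement about negative eigenvalues needs a separate argument.

\begin{lemma}\label{key}
Let $\Sigma,\Gamma,A\succeq0$ and $W\succ0$. Suppose $\Gamma,A,W$ are diagonal in a common orthonormal basis, with entries $\mu_j,\alpha_j,\omega_j$. Put $b_j=1+\alpha_j\mu_j$, let $\kappa\ge\|\Phi_A(\Gamma)\|$, and assume
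\begin{equation}\label{cond}
\omega_j\big(b_j^{-2}+\kappa\alpha_j/b_j\big)\le1\quad\text{for all }j.
\end{equation}
Let $\Delta=\Phi_A(\Sigma)-\Phi_A(\Gamma)$ and $X=W^{-1/2}(\Sigma-\Gamma)W^{-1/2}$. Then $\nu_i(\Delta)$ lies between $0$ and $\nu_i(X)$ for every $i$.
\end{lemma}
\begin{proof}
Completing the square gives
\begin{equation}\label{var}
v\T\Phi_A(\Sigma)v=\min_z\big\{\xi\T\Sigma\xi+\|z\|^2\big\},\qquad \xi=v-A^{1/2}z.
\end{equation}
The objective is a strictly convex quadratic in $z$, so its minimizer is linear in $v$. Let $B=I+A\Gamma$ and $r=B^{1/2}(B^{-1}A^{1/2}\Gamma v-z)$. Completing the square for $\Gamma$ gives $\xi\T\Gamma\xi+\|z\|^2=v\T\Phi_A(\Gamma)v+\|r\|^2$. Substituting this in \eqref{var},
\begin{equation}\label{var2}
v\T\Delta v=\min_r\big\{\xi\T(\Sigma-\Gamma)\xi+\|r\|^2\big\},\qquad
\xi_j=\frac{v_j}{b_j}+\sqrt{\frac{\alpha_j}{b_j}}\;r_j.
\end{equation}

Suppose $\nu_i(\Delta)=t>0$. Take a subspace of dimension $i$ on which $v\T\Delta v\ge t\|v\|^2$. Choosing $r=0$ in \eqref{var2}, the vector $\xi=B^{-1}v$ satisfies
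\[
\xi\T(\Sigma-\Gamma)\xi\ge t\|v\|^2\ge t\,\xi\T W\xi,
\]
because $\omega_j\le b_j^2$. The vectors $W^{1/2}\xi$ form a subspace of dimension $i$, so $\nu_i(X)\ge t$.

Suppose $\nu_i(\Delta)=-t<0$. Since $\Delta\succeq-\Phi_A(\Gamma)$, we have $t\le\kappa$. By Cauchy--Schwarz and \eqref{cond}, for all $v$ and $r$,
\[
\omega_j\xi_j^2\le\omega_j\big(b_j^{-2}+t\alpha_j/b_j\big)\big(v_j^2+r_j^2/t\big)\le v_j^2+r_j^2/t.
\]
Take a subspace of dimension $n-i+1$ on which $v\T\Delta v\le-t\|v\|^2$, and let $r$ be the minimizer in \eqref{var2}. Then
\[
\xi\T(\Sigma-\Gamma)\xi\le-t\|v\|^2-\|r\|^2\le-t\,\xi\T W\xi.
\]
The map $v\mapsto\xi$ is linear, and the first inequality shows that it is injective on this subspace. Hence $\nu_i(X)\le-t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contract}]
Apply Lemma \ref{key} to $\Sigma_{k-1}$ and $\Gamma=\hS_{k-1}$, with $A=a_ka_k\T/\sigma^2$, $W=I$ and $\kappa=\|\Gamma\|$. In the unmeasured directions, \eqref{cond} holds with equality. In the measured direction $\mu_j=\kappa$, so the left side of \eqref{cond} is $b_j^{-2}+1-b_j^{-1}\le1$.
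\end{proof}

\begin{proof}[Proof of Theorem \ref{entropy}]
The matrix $A_k^{1/2}\Sigma A_k^{1/2}$ dominates both $0$ and $A_k^{1/2}(\hS-\delta I)A_k^{1/2}$. By Lemma \ref{weyl}, its ordered eigenvalues dominate the positive parts of those of the latter matrix. This gives \eqref{gain}.

Next, $\HH_k^{\rm ideal}=\HH_0-\frac12\sum_{j\le k}\ln\max\{\lambda_j,1\}$ and $\lambda_j\le\hl_j+\delta$. Therefore
\[
\HH_k-\HH_k^{\rm ideal}\le\frac12\sum_{j\le k}\ln q(\hl_j),\qquad
q(\mu)=\frac{\max\{\mu+\delta,1\}}{1+\alpha(\mu)(\mu-\delta)^+}.
\]
If $\delta=0$, then $q=1$. Let $\delta>0$. For $\mu\le\max\{1,\delta\}$ the denominator is $1$, so $q$ is non-decreasing. Beyond that point,
\[
q(\mu)=\frac{\mu(\mu+\delta)}{\mu^2-\delta\mu+\delta},
\]
and $q'$ has the sign of $\delta+2\mu-2\mu^2$. This changes from positive to negative at $\mu_0=(1+\sqrt{1+2\delta})/2>1$. Hence $q$ is maximal at $\mu_*=\max\{\mu_0,\delta\}$. We have $\mu_0\ge\delta$ exactly when $\delta\le3/2$. Since $q(\mu_0)=\mu_0/(2-\mu_0)$ in that case, and $q(\delta)=2\delta$ otherwise, the maximum is $g(\delta)$. This proves \eqref{step}.

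For sharpness take a small $\eta>0$ and
\[
\hS=\mu_*I_k\oplus(\mu_*-\eta)I_k\oplus0,\qquad
\Sigma=(\mu_*-\delta)I_k\oplus(\mu_*-\eta+\delta)I_k\oplus0.
\]
In the first $k$ steps, the mismatched run measures the first block and the ideal run measures the second. The gap tends to $\frac k2\ln q(\mu_*)$ as $\eta\to0$.

Finally, $\Sigma_K\preceq\Sigma$ and $\Sigma_K\preceq I+E_K$. By Theorem \ref{contract},
\[
\nu_i(\Sigma_K)\le\min\{\lambda_i,\,1+\nu_i(E)^+\}.
\]
The ideal final eigenvalues are $\min\{\lambda_i,1\}$. Summing the logarithms of the ratios over $i\le s$ gives \eqref{final}. Equality holds for $\hS=I_s\oplus0$ and $\Sigma=(1+\delta)I_s\oplus0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: differentiating the regret.} For $t\in[0,1]$ let $\Gamma(t)=\Sigma-tE\succeq0$ and $A(t)=\alpha(\Gamma(t))$. The function $R(t)=\RR(A(t))$ has $R(0)=0$ and $R(1)=\RR$. Choose analytic eigenpairs $(\mu_i(t),u_i(t))$ of $\Gamma(t)$ by Lemma \ref{rellich}. Each $\mu_i$ either is identically $1$ or equals $1$ at finitely many points of $[0,1]$. So $R$ is Lipschitz, and it is differentiable away from these finitely many points. Fix $t$ away from them.

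Write matrices in the basis $(u_i)$, and put $\alpha_i=\alpha(\mu_i)$ and $b_i=\max\{\mu_i,1\}$. Differentiating $\Gamma u_j=\mu_ju_j$ and $Au_j=\alpha_ju_j$ gives, for $i\ne j$,
\[
-E_{ij}=(\mu_j-\mu_i)u_i\T\dot u_j,\qquad \dot A_{ij}=(\alpha_j-\alpha_i)u_i\T\dot u_j,\qquad
-E_{ii}=\dot\mu_i,\qquad \dot A_{ii}=\dot\alpha_i.
\]
Hence $\dot A_{ij}=-F_{ij}E_{ij}$ for all $i,j$, where
\[
F_{ij}=\begin{cases}(\alpha_i-\alpha_j)/(\mu_i-\mu_j),&\mu_i\ne\mu_j,\\ b_i^{-2}\,\mathbf 1\{\mu_i>1\},&\mu_i=\mu_j.\end{cases}
\]
Since $\alpha_i-\alpha_j=(b_i-b_j)/(b_ib_j)$, we have $0\le F_{ij}\le1/(b_ib_j)\le1$.

The matrix $I-\Phi_A(\Gamma)$ is diagonal. It is supported on the indices with $\mu_i<1$, where $\dot A_{ii}=0$. Thus $\tr[\dot A(I-\Phi_A(\Gamma))]=0$. With $\Delta=\Phi_A(\Sigma)-\Phi_A(\Gamma)$, Lemma \ref{opt} now gives
\begin{equation}\label{deriv}
2\dot R=\tr\big[\dot A(I-\Phi_A(\Sigma))\big]=-\tr(\dot A\Delta)=\sum_{i,j}F_{ij}E_{ij}\Delta_{ij}.
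\end{equation}
Apply Lemma \ref{key} with $\kappa=1$ and $\omega_i=b_i=1+\alpha_i\mu_i$. Condition \eqref{cond} holds because $1/b_i+\alpha_i=1$. Since $\Sigma-\Gamma=tE$, we obtain
\begin{equation}\label{Delta}
\|\Delta\|_F^2\le t^2\sum_{i,j}\frac{E_{ij}^2}{b_ib_j},\qquad \|\Delta\|\le t\delta.
\end{equation}
As $F_{ij}^2\le1/(b_ib_j)$, Cauchy--Schwarz in \eqref{deriv} yields
\begin{equation}\label{master}
2\dot R\le t\sum_{i,j}\frac{E_{ij}^2}{b_ib_j}.
\end{equation}

\emph{Step 2: the Frobenius bound and \eqref{ridge}.} Using $b_i\ge1$ in \eqref{master} and integrating gives $\RR\le\|E\|_F^2/4$. Using instead $b_i\ge(\mu_i+\rho)/(1+\rho)$ gives
\[
2\dot R\le(1+\rho)^2\,t\,\tr\Big[\big((\Gamma(t)+\rho I)^{-1}E\big)^2\Big]
=(1+\rho)^2\sum_i\frac{t(\theta_i-1)^2}{(1+t(\theta_i-1))^2},
\]
where the $\theta_i>0$ are the eigenvalues of $(\Sigma+\rho I)^{-1}(\hS+\rho I)$. The $i$th summand integrates over $[0,1]$ to $\ln\theta_i+1/\theta_i-1$. These integrals add up to $2\DD(\Sigma+\rho I\|\hS+\rho I)$, which proves \eqref{ridge}. If the ranges of $\Sigma$ and $\hS$ agree, the same calculation on that range with $\rho=0$ gives $\RR\le\DD(\Sigma\|\hS)$. Otherwise this bound is trivial.

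\emph{Step 3: the spectral bound.} Let $\delta\le4/5$ and $S=\{i:\mu_i>\delta\}$. Lemma \ref{weyl} gives $|S|\le s$. If $i,j\notin S$, then $F_{ij}=0$. If $i\in S$ and $j\notin S$, then either $\mu_i\le1$ and $F_{ij}=0$, or
\[
F_{ij}\le\frac{1-1/\mu_i}{\mu_i-\delta}\le\frac12,
\]
because $\mu_i+2/\mu_i\ge2\sqrt2>2+\delta$. In all cases $F_{ij}\le\frac12(\mathbf 1_S(i)+\mathbf 1_S(j))$. By \eqref{deriv}, symmetry and \eqref{Delta},
\[
2\dot R\le\sum_{i\in S}\sum_j|E_{ij}||\Delta_{ij}|\le\sum_{i\in S}\|Eu_i\|\,\|\Delta u_i\|\le st\delta^2.
\]
Integration gives \eqref{spectral}.

\emph{Step 4: the reverse divergence.} We may assume that the ranges agree, and restrict to that range. Put $J=\Sigma^{-1}$, $\widehat J=\hS^{-1}$, $Y=J-\widehat J$, $A=\alpha(\hS)$ and $A_*=\alpha(\Sigma)$. The matrix $Q=(\widehat J+A)^{-1}=\min(\hS,1)$ satisfies $Q\preceq I$ and $QA=A$. By concavity of $\ln\det$,
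\begin{align*}
\ln\det(J+A_*)&\le\ln\det(\widehat J+A)+\tr[Q(Y+A_*-A)]\\
&\le\ln\det(\widehat J+A)+\tr(QY)+\tr(A_*-A).
\end{align*}
Also $2\RR=\ln\det(J+A_*)-\ln\det(J+A)+\tr(A-A_*)$. Combining these and applying Taylor's formula,
\begin{align*}
2\RR&\le\ln\det(\widehat J+A)+\tr(QY)-\ln\det(\widehat J+A+Y)\\
&=\int_0^1(1-t)\tr\Big[\big((\widehat J+tY+A)^{-1}Y\big)^2\Big]dt.
\end{align*}
If $0\preceq M\preceq N$, then $\tr(MYMY)\le\tr(NYMY)\le\tr(NYNY)$. So deleting $A$ can only increase the integral. By Taylor's formula again, the integral without $A$ equals $\ln\det\widehat J+\tr(\hS Y)-\ln\det J=2\DD(\hS\|\Sigma)$.

\emph{Step 5: sharpness.} For $\Sigma=\diag(1+\delta,1)$ and $\hS=\diag(1,1+\delta)$ we have $P=P^{\rm ideal}$ and
\[
\RR=\frac12\ln\frac{(1+\delta)^2}{1+2\delta}=\frac{\delta^2}2+O(\delta^3).
\]
Each bound in \eqref{three}--\eqref{spectral} also equals $\delta^2/2+O(\delta^3)$ for this pair.
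\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Put $\Gamma=\hS+\bar\delta I$, so that $\Sigma\preceq\Gamma\preceq\Sigma+2\bar\delta I$. The error is a linear function of $x$ and the noise, with coefficients determined by $\Gamma$. Its covariance is therefore monotone in the covariance of $x$. It would equal $\min(\Gamma,1)$ if $x$ had covariance $\Gamma$, so it is at most $I$. The error is centered Gaussian, so its squared norm is stochastically dominated by a chi-squared variable with $n$ degrees of freedom. This gives the precision claim.

For $i>s$ we have $\nu_i(\Gamma)\le2\bar\delta\le1$, so at most $s$ measurements are made. Since $\alpha$ vanishes on $[0,1]$ and is increasing and concave on $[1,\infty)$,
\[
\alpha(\nu_i(\Gamma))-\alpha(\lambda_i)\le\alpha(\lambda_i+2\bar\delta)-\alpha(\lambda_i)\le\alpha(1+2\bar\delta)=\frac{2\bar\delta}{1+2\bar\delta}.
\]
Summing over $i\le s$ bounds the power.

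For optimality take $\hS=(1+\bar\delta)I_s\oplus0$. To handle $\Sigma=(1+2\bar\delta)I_s\oplus0$, the leading $s\times s$ block of $A$ must dominate $\alpha(1+2\bar\delta)I_s$. The same $A$ is used when $\Sigma=I_s\oplus0$, for which $P^{\rm ideal}=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sample}]
\emph{Proof of \eqref{rank}.} For $L\ge s$, the ranges of $\hS$ and $\Sigma$ agree almost surely. Since $\EE\hS=\Sigma$, Theorem \ref{main}, Lemma \ref{gauss} and \eqref{digamma} give
\[
2\EE\RR\le2\EE\DD(\hS\|\Sigma)=-\EE\ln\det\frac{G\T G}L
\le\sum_{i=0}^{s-1}\Big[-\ln\Big(1-\frac iL\Big)+\frac1{L-i}+\frac1{3(L-i)^2}\Big].
\]
Expand the logarithm and use $\sum_{i<s}i^k\le s^{k+1}/(k+1)$ for $k\ge2$. The first terms then sum to at most $s(s-1)/(2L)+s^3/(2L^2)$. For $i<s$ we have $L-i\ge L/s$, and so $1/(L-i)\le1/L+is/L^2$. Hence the second terms sum to at most $s/L+s^3/(2L^2)$, and the third to at most $s^3/(3L^2)$. The total is $s(s+1)/(2L)+4s^3/(3L^2)$, which implies \eqref{rank}.

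\medskip
\emph{Proof of \eqref{eff}.} Take $\Sigma$ diagonal. Write $\hS=X\T X$, where $X$ has columns $\sqrt{\lambda_i/L}\,z_i$ and the $z_i\in\mathbb R^L$ are independent standard Gaussian vectors. Use \eqref{ridge} with $\rho=1$, and add the nonnegative reverse divergence so that the determinants cancel. Since $\EE\hS=\Sigma$,
\[
\EE\RR\le2\,\EE\tr\big[(I+\hS)^{-1}(I+\Sigma)-I\big].
\]
The Schur complement formula gives $[(I+\hS)^{-1}]_{ii}=1/(1+\lambda_iq_i)$, where
\[
q_i=\frac1Lz_i\T M_i^{-1}z_i,\qquad M_i=I_L+\frac1L\sum_{j\ne i}\lambda_jz_jz_j\T.
\]
By convexity of $t\mapsto1/t$,
\begin{equation}\label{qi}
\EE\RR\le2\sum_i\EE\Big[\frac{1+\lambda_i}{1+\lambda_iq_i}-1\Big]\le2\sum_i\frac{\lambda_i}{1+\lambda_i}\big(\EE q_i^{-1}-1\big).
\end{equation}
Fix $i$. Let $h\le d$ be the number of indices $j\ne i$ with $\lambda_j>1$, and let $z$ be the projection of $z_i$ onto the orthogonal complement of the corresponding $z_j$. Then $\|z\|^2$ is chi-squared with $L-h>2$ degrees of freedom. The remaining $z_j$, $j\ne i$, are independent of $z$, and their $\lambda_j$ sum to at most $d-h$. Hence $\EE[z\T M_iz\mid z]\le\|z\|^2(1+(d-h)/L)$. By Cauchy--Schwarz, $\|z\|^4=(z\T z_i)^2\le Lq_i\,z\T M_iz$. Therefore
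\[
\EE q_i^{-1}\le(L+d-h)\,\EE\|z\|^{-2}=1+\frac{d+2}{L-h-2}\le1+\frac{d+2}{L-d-2}.
\]
Insert this in \eqref{qi} and use $\sum_i\lambda_i/(1+\lambda_i)\le d$.

\medskip
\emph{Proof of \eqref{lower}.} We reduce to estimating a precision matrix and then use the van Trees argument \cite{GL}. A truncated Gaussian matrix prior is used in a similar way in \cite{Rubin}.

Fix $0<\eta\le1/2$, and consider $\Sigma=J^{-1}\oplus0$ with $(1-\eta)I_s\preceq J\preceq I_s$. Replacing $A$ by its leading $s\times s$ block preserves the entropy and does not increase the power, so we may take $n=s$. The ideal design is $I-J$, and
\[
2\RR(A)=\tr(J+A-I)-\ln\det(J+A).
\]
Let $A'=\min(A,\eta)$. We have $(J+A')^{-1}\preceq((1-\eta)I+A')^{-1}$, and the latter matrix acts as the identity on the range of $A-A'\succeq0$. By convexity,
\[
2\RR(A)-2\RR(A')\ge\tr\big[(I-(J+A')^{-1})(A-A')\big]\ge0.
\]
The eigenvalues of $J+A'$ lie in $(0,1+\eta]$, where $t-1-\ln t\ge(t-1)^2/(2(1+\eta))$. Thus
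\begin{equation}\label{reduce}
\RR(A)\ge\frac{\|\widetilde J-J\|_F^2}{4(1+\eta)},\qquad \widetilde J=I-A'.
\end{equation}
Here $\widetilde J$ is a bounded function of the $L+1$ independent samples $\tilde x_1,\dots,\tilde x_L,x$, and of noise and private randomness whose law does not depend on $J$.

We now choose a prior on the space of symmetric matrices, which has dimension $m=s(s+1)/2$ and carries the Frobenius inner product. Let $\gamma(Z)\propto\exp(-8s\|Z\|_F^2)$. This is the density of $(G+G\T)/(8\sqrt s)$ for an $s\times s$ standard Gaussian $G$. So $\EE_\gamma\|Z\|_F^2=m/(16s)$, and $\EE_\gamma\|Z\|\le1/2$ by Lemma \ref{gauss}. Put
\[
\varphi(Z)=(1-\|Z\|)^+,\qquad c=\EE_\gamma\varphi^2\ge\tfrac14,\qquad \pi_0=\varphi^2\gamma/c.
\]
The function $\varphi$ is $1$-Lipschitz and at most $1$. Hence $\|\nabla\ln\pi_0\|_F\le2/\varphi+16s\|Z\|_F$ almost everywhere on $\{\varphi>0\}$, and
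\[
\big(\EE_{\pi_0}\|\nabla\ln\pi_0\|_F^2\big)^{1/2}\le c^{-1/2}\big(2+4\sqrt{ms}\big)\le12\sqrt{ms}.
\]
Let $\pi_1$ be the density of $J=(1-\eta/2)I+(\eta/2)Z$ with $Z\sim\pi_0$. It has the required support, and $\EE\|\nabla\ln\pi_1\|_F^2\le576ms/\eta^2$.

Let $\ell_J$ be the likelihood of the $L+1$ samples. A sample $v$ contributes $\frac12(\Sigma-vv\T)$ to $\nabla_J\ln\ell_J$. Given $J$, these contributions are independent and centered. Each has mean squared norm $\frac14[(\tr\Sigma)^2+\tr(\Sigma^2)]\le m/(2(1-\eta)^2)$. So $U=\nabla_J\ln(\pi_1\ell_J)$ satisfies
\[
\EE\|U\|_F^2\le\frac{m}{2(1-\eta)^2}\Big(L+1+\frac{1152s}{\eta^2}\Big).
\]
For fixed samples, $\pi_1\ell_J$ is Lipschitz in $J$ with compact support. Integration by parts gives $\EE\tr[(\widetilde J-J)U]=m$. By Cauchy--Schwarz, $\EE\|\widetilde J-J\|_F^2\ge m^2/\EE\|U\|_F^2$. With \eqref{reduce}, the regret averaged over the prior is at least
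\[
\frac{s(s+1)}{4}\cdot\frac{(1-\eta)^2}{(1+\eta)(L+1+1152s/\eta^2)}.
\]
Taking $\eta=\frac12(s/L)^{1/3}$ gives \eqref{lower}.
\end{proof}

\end{document}
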